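# Rates You Can Check: A Short Proof of the Error Bound for Property-Preserving Operator Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharma, Lowery, Owhadi and Shankar bound the error of their divergence-free kernel surrogate by a spatial term plus a learning term. Their derivation imports two substantial results: a fractional Sobolev estimate for scattered data interpolation, and its divergence-free counterpart. We give a proof from textbook facts and two short lemmas. The first lemma uses compactness on a single ball, and the second uses one convolution formula. The printed theorem needs two corrections, and we show by counterexample that it is false if either is omitted. The velocity must have zero net flux around each hole of the domain, and the stated spatial rate requires a smoother Matérn potential. With potential smoothness $\nu+1$ in place of $\nu$, we obtain the printed exponents on every bounded Lipschitz domain. With the original potential, the same proof gives one power less of the spatial fill distance. The universal approximation, coefficient and intrinsic-dimension theorems follow along the way.

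**Keywords:** operator learning, incompressible flow, kernel methods, sampling inequalities

## 1 Introduction

The velocity of an incompressible fluid satisfies $\nabla\cdot v=0$, and one would like a surrogate model to satisfy this constraint exactly. Sharma et al. (2026) achieve this by combining the operator learning framework of Batlle et al. (2024) with the divergence-free kernels of Narcowich and Ward (1994). Each velocity field is interpolated at $M$ sites in $\Omega\subset\mathbb R^d$. The coefficients are then interpolated over $N$ training inputs in $X\subset\mathbb R^{d_X}$. The main estimate of that paper, its Theorem 4, is

$$
\|\mathcal G_{N,M}-\mathcal G\|_{L^2(X;L^2(\Omega))}
\le \widetilde C_Y\,M^{-(\nu+d/2)/d}
+\widetilde C_X\sqrt{\lambda_{\max}(\mathbf T)}\;N^{-(\nu+d_X/2)/d_X}. \tag{1}
$$

Here $\mathcal G$ is the true operator, $\mathcal G_{N,M}$ is the surrogate, $\nu$ is the Matérn smoothness, and $\mathbf T$ is a mass matrix.

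The last step towards (1) is a triangle inequality. The work lies in two families of earlier results.

1. **Bounds for functions with scattered zeros.** Duchon (1978) treated integer orders using unisolvent point sets and a covering by balls. Narcowich et al. (2005) reached fractional orders using star-shaped subdomains, averaged Taylor polynomials and local polynomial reproduction; see also Wendland (2005, Chapter 11). Arcangéli et al. (2007) extended these bounds. Recent analyses of operator learning, such as Kempf (2026), take such an inequality as an input.

2. **Divergence-free extension.** Fuselier (2008b) obtained Sobolev rates for divergence-free kernels through vector potentials, under additional assumptions on the domain. Sun et al. (2026) give further direct and inverse estimates. Kato et al. (2000) constructed divergence-free extensions by PDE methods. Costabel and McIntosh (2010) obtained potentials of every Sobolev order on Lipschitz domains using pseudodifferential operators.

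In this work, we prove what is needed from both families directly. The argument uses no polynomial reproduction, no covering at the scale of the sites, no vector potentials and no pseudodifferential calculus.

**The printed theorem is false as it stands.** First, a field with net flux around a hole cannot be approximated by globally divergence-free fields. Second, forming the divergence-free kernel costs one Sobolev order, as is known from Fuselier (2008a), and (1) does not account for this loss. We therefore prove (1) for fields with zero fluxes and a potential of smoothness $\nu+1$, as a case of a theorem for every potential smoothness $\mu>1$. The rate in $N$ needs no correction.

Section 2 sets up the method and lists the facts we assume. Section 3 proves the theorems, numbered as in Sharma et al. (2026). Section 4 gives the two counterexamples, which the proofs in Section 3 do not use. Section 5 discusses limitations.

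## 2 The Kernel Method and Its Function Spaces

We first recall the surrogate (Section 2.1), then outline the proof (Section 2.2), and finally describe both interpolants as orthogonal projections (Section 2.3).

### 2.1 Overview of the method

Let $X\subset\mathbb R^{d_X}$ and $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded Lipschitz domains. Write $\widehat w(\xi)=\int w(y)e^{-iy\cdot\xi}dy$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, and set

$$\|w\|_{H^\tau(\mathbb R^n)}^2=(2\pi)^{-n}\int\langle\xi\rangle^{2\tau}|\widehat w|^2\,d\xi .$$

On a domain, $H^\tau$ is the space of restrictions with the quotient norm. For $\tau>n/2$ we always use continuous representatives.

The Matérn kernel of smoothness $\nu>0$ on $\mathbb R^n$ has Fourier transform $\langle\xi\rangle^{-2\nu-n}$. Other normalizations give the same interpolants, and any other fixed shape parameter is removed by rescaling the domain. Let $k_\nu$ be this kernel on $\mathbb R^{d_X}$, and let $\phi_\mu$ be the Matérn kernel of smoothness $\mu>1$ on $\mathbb R^d$. Put

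$$\Phi=(-\Delta I+\nabla\nabla^\top)\phi_\mu,\qquad s=\nu+\frac{d_X}2,\qquad \sigma=\mu-1+\frac d2 .$$

Sharma et al. take $\mu=\nu=5/2$.

For distinct sites $Y_M=\{y_j\}_{j=1}^M\subset\Omega$, define

$$\mathcal Rc=\sum_{j=1}^M\Phi(\cdot-y_j)c_j,\qquad \mathbf T_{ij}=\int_\Omega\Phi(y-y_i)^\top\Phi(y-y_j)\,dy,$$

where $c=(c_1,\dots,c_M)\in\mathbb R^{Md}$. Then

$$\|\mathcal Rc\|_{L^2(\Omega)}^2=c^\top\mathbf Tc\le\lambda_{\max}(\mathbf T)\,|c|^2. \tag{2}$$

Let $\mathcal G(x)=v(\cdot\,;x)$ be a measurable family of continuous velocity fields, and let $\mathcal Rc^\dagger(x)$ interpolate $v(\cdot\,;x)$ on $Y_M$. Let $c_N$ interpolate $c^\dagger$ on a set $X_N\subset X$ of $N$ points with the kernel $k_\nu\mathsf B$, where $\mathsf B$ is a symmetric positive definite matrix. The surrogate is $\mathcal G_{N,M}(x)=\mathcal Rc_N(x)$. Since $\mathsf B$ can be absorbed into the coefficients, $c_N$ does not depend on it.

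The fill distance of a nonempty finite set $Z\subset D\subset\mathbb R^n$ is $h=\sup_{x\in D}\operatorname{dist}(x,Z)$. We write $h_X$ and $h_Y$ for the fill distances of $X_N$ and $Y_M$. Sites are quasi-uniform if their separation is at least a fixed multiple of $h$. In that case, comparing volumes gives $h\le C(\#Z)^{-1/n}$.

Finally, a *hole* of $\Omega$ is a bounded component of $\mathbb R^d\setminus\overline\Omega$, and

$$\mathcal V^\sigma=\Big\{v\in H^\sigma(\Omega;\mathbb R^d):\ \nabla\cdot v=0,\ \ \int_{\partial O}v\cdot\mathbf n=0\text{ for every hole }O\Big\}.$$

This is a closed subspace of $H^\sigma(\Omega;\mathbb R^d)$. The flux condition is vacuous if there are no holes, and it holds for any flow past impermeable obstacles.

### 2.2 Our contribution

The outline is the classical one. We extend the target to the whole space, observe that the interpolation residual has no larger norm than the extension, and use the fact that the residual vanishes at the sites. Our contribution is the short proofs of the first and last steps (Lemmas 2 and 1, respectively), whose conclusions are essentially known, together with the counterexamples.

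Besides standard tools such as the divergence and open mapping theorems, we use two textbook facts.

**(F1) Sobolev spaces on a ball** (McLean, 2000, Chapter 3). Write $\tau=m+\beta$ with $m\ge0$ an integer and $0<\beta\le1$. Define

$$|u|_{\tau,U}^2=\int_U|D^{m+1}u|^2\quad(\beta=1),\qquad |u|_{\tau,U}^2=\iint_{U\times U}\frac{|D^mu(y)-D^mu(z)|^2}{|y-z|^{n+2\beta}}\,dy\,dz\quad(\beta<1).$$

If $U$ is a ball or $\mathbb R^n$, then $\|u\|_{H^m(U)}+|u|_{\tau,U}$ is an equivalent norm on $H^\tau(U)$. It controls the uniform norm when $\tau>n/2$. If $U$ is a ball, the embedding $H^\tau(U)\subset H^m(U)$ is compact.

**(F2) Smooth primitives** (Lee, 2013, Chapter 17). If $O\subset\mathbb R^d$ is open and connected and $g\in C_c^\infty(O)$ has integral zero, then $g=\nabla\cdot W$ for some $W\in C_c^\infty(O;\mathbb R^d)$. We need no estimate on $W$.

### 2.3 The two kernel interpolants

Both kernels satisfy $\widehat K=\omega P$, where $P(\xi)$ is an orthogonal projection and $0<\omega\le\langle\xi\rangle^{-2\tau}$ almost everywhere, with $\tau>n/2$:

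| $K$ | $n$ | $\tau$ | $\omega$ | $P$ |
|---|---|---|---|---|
| $k_\nu I$ | $d_X$ | $s$ | $\langle\xi\rangle^{-2s}$ | $I$ |
| $\Phi$ | $d$ | $\sigma$ | $\lvert\xi\rvert^2\langle\xi\rangle^{-2\sigma-2}$ | $I-\xi\xi^\top/\lvert\xi\rvert^2$ |

As in Fuselier (2008a), let $\mathcal H_K$ be the Hilbert space of real fields $w\in L^2(\mathbb R^n)$ with

$$P\widehat w=\widehat w,\qquad \|w\|_K^2=(2\pi)^{-n}\int|\widehat w|^2/\omega\,d\xi<\infty .$$

In the first case this space is $H^s(\mathbb R^{d_X})$. In the second it contains every compactly supported divergence-free $w\in H^\sigma(\mathbb R^d)$. Indeed, $\widehat w$ is then smooth, and $\xi\cdot\widehat w=0$ forces $\widehat w(0)=0$, so the integral converges near the origin.

Since $\omega$ is integrable, $K(\cdot-z)a\in\mathcal H_K$ for every point $z$ and vector $a$. Fourier inversion gives

$$\langle w,K(\cdot-z)a\rangle_K=w(z)\cdot a. \tag{3}$$

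Let $I_Z$ be the orthogonal projection onto the span of the $K(\cdot-z)a$ with $z$ in a finite set $Z$. By (3) and Pythagoras' theorem,

$$(w-I_Zw)|_Z=0,\qquad \|w-I_Zw\|_{H^\tau(\mathbb R^n)}\le\|w-I_Zw\|_K\le\|w\|_K. \tag{4}$$

Any data on $Z$ are attained by a sum of bumps in $\mathcal H_K$. For $K=\Phi$, use the fields $(\partial_j\chi)\mathbf e_i-(\partial_i\chi)\mathbf e_j$ with $\chi\in C_c^\infty$. The square interpolation system is therefore always solvable, hence invertible, and $I_Zw$ is the kernel interpolant of $w$.

## 3 Approximation theorems and convergence rates

We treat in turn (i) the coefficient map, (ii) the spatial reconstruction, (iii) their composition, and (iv) inputs of low intrinsic dimension.

**Theorem 1 (Universal approximation).** *For every compact $S\subset\mathbb R^{d_X}$, the reproducing kernel Hilbert space of $k_\nu\mathsf B$ on $S$ is dense in $C(S;\mathbb R^p)$, where $\mathsf B$ is $p\times p$.*

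*Proof.* By (3), $k_\nu\mathsf B$ is the reproducing kernel of $H^s(\mathbb R^{d_X};\mathbb R^p)$ with the norm $\|\mathsf B^{-1/2}w\|_{H^s}$. The restrictions of this space to $S$ include all polynomials, which are dense by Weierstrass' theorem. ∎

Every rate below comes from the next lemma. Its proof adapts the compactness argument associated with Deny and Lions (1954) by letting the zeros become dense along the sequence. As in Duchon (1978), the balls may protrude from the domain. We integrate over all of them instead of selecting a covering.

**Lemma 1 (Scattered zeros).** *Let $D\subset\mathbb R^n$ be a bounded Lipschitz domain and let $\tau>n/2$. If $u\in H^\tau(\mathbb R^n)$ vanishes on a finite set $Z\subset D$ with fill distance $h$, then*

$$\|u\|_{L^2(D)}\le C(D,\tau)\,h^\tau\,\|u\|_{H^\tau(\mathbb R^n)}.$$

*Proof.* By the interior cone property, there are $\kappa,\rho_0>0$ such that $D\cap B(x,\rho)$ contains a ball of radius $2\kappa\rho$ whenever $x\in D$ and $0<\rho\le\rho_0$. Let $U$ be the unit ball. Call $f\in H^\tau(U)$ *$L$-admissible* if $U$ contains a ball of radius $\kappa$ each of whose points lies within $1/L$ of a zero of $f$. We claim that, for some integer $L>1/\kappa$,

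$$|f(0)|\le L\,|f|_{\tau,U}\qquad\text{for all $L$-admissible }f. \tag{5}$$

Otherwise, choose for each $L$ a counterexample $f_L$ with $\|f_L\|_{H^\tau(U)}=1$, and let $B(a_L,\kappa)$ be its ball. The values $f_L(0)$ are bounded, so $|f_L|_{\tau,U}\to0$. By (F1), along a subsequence $a_L\to a$ and $f_L$ converges in $H^m(U)$. This subsequence is then Cauchy in $H^\tau(U)$, so it converges there, and uniformly, to some $f$. The limit has norm one and seminorm zero, so it is a nonzero polynomial. But every $y\in B(a,\kappa)$ is a limit of zeros $y_L$ of $f_L$, which gives $f(y)=0$. This contradiction proves (5).

Put $\rho=Lh$. If $\rho>\rho_0$, the lemma holds with $C=(L/\rho_0)^\tau$. Otherwise, fix $x\in D$ and a ball $B(z,2\kappa\rho)\subset D\cap B(x,\rho)$. Each point of $B(z,\kappa\rho)$ lies within $h<\kappa\rho$ of a site, and that site lies in $B(x,\rho)$. Thus $f(y)=u(x+\rho y)$ is $L$-admissible, and (5) becomes

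$$|u(x)|^2\le L^2\rho^{2\tau-n}\,|u|^2_{\tau,B(x,\rho)}.$$

Integrate over $x\in D$. A given point, or pair of points, lies in $B(x,\rho)$ for a set of centers $x$ of measure at most $|U|\rho^n$. Tonelli's theorem therefore gives $\|u\|_{L^2(D)}^2\le L^2|U|\,(Lh)^{2\tau}|u|^2_{\tau,\mathbb R^n}$, and (F1) finishes the proof. ∎

Summing over components extends the lemma to vector-valued $u$ with the same constant.

**Theorem 2 (Coefficient interpolation rate).** *If $c^\dagger\in H^s(X;\mathbb R^p)$, then*

$$\|c_N-c^\dagger\|_{L^2(X)}\le C_X\,h_X^{s}\,\|c^\dagger\|_{H^s(X)},\qquad C_X=C_X(X,\nu).$$

*Proof.* Let $w\in H^s(\mathbb R^{d_X})$ extend $c^\dagger$, so that $c_N=I_{X_N}w$. Apply (4) and Lemma 1 to $w-I_{X_N}w$, and take the infimum over $w$. ∎

To repeat this argument for velocities, we need a divergence-free extension. We correct an arbitrary extension with a translation-invariant version of the operator of Bogovskiĭ (1979). Cone-supported inverses of the divergence of this kind appear in Oh and Tataru (2019). Correcting only up to a smooth remainder follows Costabel and McIntosh (2010).

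**Lemma 2 (Divergence-free extension).** *Every $v\in\mathcal V^\sigma$ has an extension $w\in\mathcal H_\Phi$ with $\|w\|_\Phi\le C(\Omega,\sigma)\|v\|_{H^\sigma(\Omega)}$.*

*Proof.* Let $E=\mathbb R^d\setminus\overline\Omega$, and let $V\in H^\sigma(\mathbb R^d)$ be a compactly supported extension of $v$. Then $f=\nabla\cdot V\in H^{\sigma-1}\subset L^2$ is supported in $\overline E$.

Each point of $\overline E$ has a neighborhood $Q$ and an associated ball $A$ such that

$$(Q\cap\overline E)+tA\subset E\qquad(0<t\le1). \tag{6}$$

At a point of $E$, take $Q$ small and $A$ near the origin. At a boundary point, $E$ is locally the region above a graph with Lipschitz constant $\Lambda$, and we also take $A$ inside the cone $\{z_d>\Lambda|z'|\}$.

Use a smooth partition of unity to write $f$ as a finite sum of functions $f_j\in H^{\sigma-1}$, each compactly supported in such a set $Q_j\cap\overline E$. Choose $\psi_j\in C_c^\infty(A_j)$ with integral one, and put

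$$W_j(y)=\int_0^1\!\!\int z\,\psi_j(z)\,f_j(y-tz)\,dz\,dt .$$

By (6), $W_j$ is compactly supported in $\overline E$. Moreover, $\widehat W_j=b_j\widehat f_j$ with $b_j(\xi)=i\int_0^1(\nabla\widehat\psi_j)(t\xi)\,dt$. Since $\widehat\psi_j$ is a Schwartz function with $\widehat\psi_j(0)=1$,

$$|b_j(\xi)|\le\int_0^1\frac{C\,dt}{(1+t|\xi|)^2}=\frac{C}{1+|\xi|},\qquad i\xi\cdot b_j(\xi)=1-\widehat\psi_j(\xi).$$

Hence $W_j\in H^\sigma$ and $\nabla\cdot W_j=f_j-\psi_j*f_j$. The field $V_1=V-\sum_jW_j$ still extends $v$. Its divergence $g=\sum_j\psi_j*f_j$ lies in $C_c^\infty(E)$, by (6) with $t=1$.

The integral of $g$ over each hole is a flux of $v$, and so vanishes. Since $\int_{\mathbb R^d}g=0$, the integral over the unbounded component of $E$ vanishes too. By (F2), $g=\nabla\cdot W$ for some $W\in C_c^\infty(E;\mathbb R^d)$. Thus $V_1-W$ is a compactly supported divergence-free $H^\sigma$ extension of $v$, and it lies in $\mathcal H_\Phi$.

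Restriction to $\Omega$ is a bounded map from $\mathcal H_\Phi$ into $\mathcal V^\sigma$, because the fluxes vanish by the divergence theorem on each hole. We have shown that it is onto. The open mapping theorem now gives the norm bound. ∎

**Theorem 3 (Divergence-free reconstruction error).** *Let $v\in\mathcal V^\sigma$, and let $v_M=\mathcal Rc^\star$ interpolate $v$ on $Y_M$. For every $c\in\mathbb R^{Md}$,*

$$\|v-\mathcal Rc\|_{L^2(\Omega)}\le C_Y\,h_Y^\sigma\,\|v\|_{H^\sigma(\Omega)}+\sqrt{\lambda_{\max}(\mathbf T)}\;|c-c^\star|,\qquad C_Y=C_Y(\Omega,\mu).$$

*Proof.* Take $w$ from Lemma 2, so that $v_M=I_{Y_M}w$. By (4) and Lemma 1, $\|v-v_M\|_{L^2(\Omega)}$ is at most the first term. By (2), $\|v_M-\mathcal Rc\|_{L^2(\Omega)}$ is at most the second. ∎

We can now prove the main result.

**Theorem 4 (Operator error).** *Suppose that $v(\cdot\,;x)\in\mathcal V^\sigma$ and $\|v(\cdot\,;x)\|_{H^\sigma(\Omega)}\le R$ for all $x\in X$, and that $c^\dagger\in H^s(X;\mathbb R^{Md})$. For arbitrary sites,*

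$$\|\mathcal G_{N,M}-\mathcal G\|_{L^2(X;L^2(\Omega))}\le C_Y|X|^{1/2}R\;h_Y^\sigma+C_X\|c^\dagger\|_{H^s(X)}\sqrt{\lambda_{\max}(\mathbf T)}\;h_X^s .$$

*For quasi-uniform sites, the right side is at most*

$$\widetilde C_Y\,M^{-(\mu-1+d/2)/d}+\widetilde C_X\sqrt{\lambda_{\max}(\mathbf T)}\;N^{-(\nu+d_X/2)/d_X}.$$

*In particular, if $\mu=\nu+1$, then $\sigma=\nu+d/2$ and (1) holds.*

*Proof.* Let $c\in L^2(X;\mathbb R^{Md})$. Applying Theorem 3 at each $x$ and taking the $L^2(X)$ norm gives

$$\|\mathcal Rc-\mathcal G\|_{L^2(X;L^2(\Omega))}\le C_Y|X|^{1/2}R\;h_Y^\sigma+\sqrt{\lambda_{\max}(\mathbf T)}\;\|c-c^\dagger\|_{L^2(X)}. \tag{7}$$

Take $c=c_N$ and use Theorem 2. For quasi-uniform sites, insert $h_Y\le CM^{-1/d}$ and $h_X\le CN^{-1/d_X}$. ∎

The constant $\widetilde C_Y$ is independent of $M$ and $N$. As in Sharma et al. (2026), $\widetilde C_X$ contains $\|c^\dagger\|_{H^s(X)}$, so it is independent of $N$ but may depend on $Y_M$.

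**Corollary (Ridge regression).** *Replace $c_N$ by a kernel ridge estimator $c_{N,\alpha}$. Then Theorem 2 holds with the additional term $\|c_{N,\alpha}-c_N\|_{L^2(X)}$, and Theorem 4 holds with $\sqrt{\lambda_{\max}(\mathbf T)}$ times this term added.*

*Proof.* Use the triangle inequality, and then (7) with $c=c_{N,\alpha}$. ∎

For the intrinsic-dimension results, let $\widetilde X\subset\mathbb R^r$ be a bounded Lipschitz domain and let $\Psi:\widetilde X\to X_{\rm eff}\subset X$ be bi-Lipschitz. Sharma et al. assume that composition with $\Psi$ is an isomorphism from $H^{\nu+r/2}(X_{\rm eff})$ onto $H^{\nu+r/2}(\widetilde X)$, and we assume the same. They leave the first space undefined. We take it to be the space of traces of $H^s(\mathbb R^{d_X})$ with the quotient norm, which agrees with the usual space on a smoothly embedded manifold. We equip $X_{\rm eff}$ with $r$-dimensional Hausdorff measure.

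**Theorem 5 (Intrinsic-dimension coefficient rate).** *Let $X_N=\Psi(\widetilde X_N)$, where $\widetilde X_N$ has fill distance $\widetilde h$ in $\widetilde X$. If $\widetilde c=c^\dagger\circ\Psi\in H^{\nu+r/2}(\widetilde X)$, then*

$$\|c_N-c^\dagger\|_{L^2(X_{\rm eff})}\le C_\Psi\,\widetilde h^{\,\nu+r/2}\,\|\widetilde c\|_{H^{\nu+r/2}(\widetilde X)}.$$

*Proof.* By hypothesis, $c^\dagger|_{X_{\rm eff}}$ has an extension $w$ with $\|w\|_{H^s(\mathbb R^{d_X})}\le C\|\widetilde c\|_{H^{\nu+r/2}}$. By (4) and the hypothesis again, $(w-I_{X_N}w)\circ\Psi$ vanishes on $\widetilde X_N$ and has norm at most $C\|\widetilde c\|_{H^{\nu+r/2}}$ in $H^{\nu+r/2}(\widetilde X)$. Extend it to $\mathbb R^r$, apply Lemma 1, and change variables by $\Psi$. ∎

**Theorem 6 (Intrinsic-dimension operator error).** *In the setting of Theorem 5, suppose that the fields $v(\cdot\,;x)$, $x\in X_{\rm eff}$, are bounded in $\mathcal V^\sigma$, and that $\widetilde X_N$ and $Y_M$ are quasi-uniform. Then*

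$$\|\mathcal G_{N,M}-\mathcal G\|_{L^2(X_{\rm eff};L^2(\Omega))}\le\widetilde C_Y\,M^{-\sigma/d}+\widetilde C_\Psi\sqrt{\lambda_{\max}(\mathbf T)}\;N^{-(\nu+r/2)/r}.$$

*Proof.* The proof of (7) applies with $X_{\rm eff}$ in place of $X$. Take $c=c_N$ and use Theorem 5 with $\widetilde h\le CN^{-1/r}$. ∎

## 4 Results on the printed statement

We now show that neither correction can be omitted. It suffices to consider a constant operator $\mathcal G(x)=v$. Then $c^\dagger$ is constant, and $c_N\to c^\dagger$ in $L^2(X)$ by Theorem 2. Letting $N\to\infty$ with $M$ fixed, (1) would imply

$$\|v-v_M\|_{L^2(\Omega)}\le CM^{-(\nu+d/2)/d} \tag{8}$$

with $C$ independent of $M$. This implication holds even if $\widetilde C_X$ depends on $M$. We give two smooth divergence-free fields that violate (8).

### 4.1 Source flow in a shell

**Proposition 1.** *Let $\Omega=\{1<|y|<2\}$ and $v(y)=y/|y|^d$. For every $\mu>1$, all sites and all $c$,*

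$$\|v-\mathcal Rc\|_{L^2(\Omega)}\ge\|v\|_{L^2(\Omega)}.$$

*Proof.* The field $\mathcal Rc$ is divergence-free on all of $\mathbb R^d$, so its flux through every sphere is zero. It is therefore orthogonal to $v$:

$$\int_\Omega v\cdot\mathcal Rc=\int_1^2\rho^{1-d}\int_{|y|=\rho}\mathcal Rc\cdot\mathbf n\;dS\,d\rho=0.\qquad∎$$

In fact, the flux condition is necessary for convergence on every Lipschitz domain. Given a hole $O$, choose $\zeta\in C_c^\infty(\mathbb R^d)$ equal to one on $\partial O$ and zero on the rest of $\partial\Omega$. For divergence-free $v$, the flux through $\partial O$ is $\pm\int_\Omega v\cdot\nabla\zeta$. This quantity vanishes for every $\mathcal Rc$ and is continuous in $L^2(\Omega)$.

### 4.2 3D swirling flow in a ball

Now take $d=3$ and $\mu=\nu=5/2$, which gives the kernel used by Sharma et al. Here $\sigma=3$, and (8) predicts the rate $M^{-4/3}$. The obstruction is a boundary effect of the type that Johnson (1998, 2001) found for scalar surface splines. See Karvonen et al. (2025) for related results on superconvergence.

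**Proposition 2.** *Let $\Omega$ be the unit ball, and let $Y_M=\delta\mathbb Z^3\cap B(0,1-\delta)$ with $0<\delta\le1/4$. There are a divergence-free $v\in C^\infty(\overline\Omega;\mathbb R^3)$ and a constant $c>0$, both independent of $\delta$, such that*

$$\|v-v_M\|_{L^2(\Omega)}\ge c\,M^{-7/6}.$$

*Proof.* The sites have separation $\delta$ and fill distance at most $3\delta$, so they are quasi-uniform, with $M\asymp\delta^{-3}$.

*The field.* For $w\in\mathcal H_\Phi$, define

$$g_w(\rho)=\int_{S^2}w(\rho\theta)\cdot(\mathbf e_3\times\theta)\,d\theta,\qquad \ell(w)=g_w''(1).$$

The Cauchy–Schwarz inequality gives

$$\|g_w\|_{L^2(1/2,1)}\le C\|w\|_{L^2(\Omega)},\qquad \|g_w\|_{H^3(1/2,1)}\le C\|w\|_\Phi. \tag{9}$$

Hence $\ell$ is bounded, and $\ell=\langle u,\cdot\rangle_\Phi$ for some $u\in\mathcal H_\Phi$. Put $v=u|_\Omega$, which is divergence-free.

*Smoothness.* By (3), for $|y|<1$,

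$$u(y)=\partial_\rho^2\Big|_{\rho=1}\int_{S^2}\Phi(\rho\theta-y)\,(\mathbf e_3\times\theta)\,d\theta .$$

Away from the origin, $\phi_{5/2}$ is smooth and satisfies $(1-\Delta)^4\phi_{5/2}=0$. So $u$ is smooth in $\Omega$ and satisfies the same equation there.

The Hessian part of $\Phi$ contributes nothing to the integral, because each of its components gives a derivative with respect to longitude. The remaining part is $-\mathbf e_3\times\int_{S^2}\Delta\phi_{5/2}(\rho\theta-y)\,\theta\,d\theta$. By rotational symmetry, this last integral is a radial function times $y$. Thus $u(y)=f(|y|)\,\mathbf e_3\times y$ for $0<|y|<1$, where

$$(1-\partial_\rho^2-4\rho^{-1}\partial_\rho)^4f=0\qquad\text{on }(0,1).$$

This linear ODE has leading coefficient one and smooth coefficients on $(0,\infty)$. Its solution continues smoothly past $\rho=1$, so $v\in C^\infty(\overline\Omega)$.

*A lower bound in $\mathcal H_\Phi$.* Let $q=u-I_{Y_M}u$, which equals $v-v_M$ on $\Omega$. Fix $\eta\in C_c^\infty(-1,1)$ with $\eta''(0)=1$, and set

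$$w(y)=\eta\Big(\frac{|y|-1}{\delta}\Big)\,\frac{\mathbf e_3\times y}{|y|}.$$

This field is divergence-free, vanishes on $Y_M$, and has $\ell(w)=\frac{8\pi}3\delta^{-2}$. Since $|\xi|^{-2}$ is locally integrable in $\mathbb R^3$,

$$\|w\|_\Phi\le C\big(\|w\|_{H^3}+\|w\|_{L^1}\big)\le C\delta^{-5/2}.$$

By (3), $w$ is orthogonal to $I_{Y_M}u$, so $\langle q,w\rangle_\Phi=\ell(w)$. Hence, for some $c_0>0$,

$$\|q\|_\Phi\ge c_0\,\delta^{1/2}. \tag{10}$$

*A lower bound in $L^2(\Omega)$.* Rescale the Sobolev inequality $|g''(1)|\le C(\|g\|_{L^2(0,1)}+\|g'''\|_{L^2(0,1)})$ to the interval $(1-t,1)$, where $0<t\le1/2$. With (9), this gives

$$\|q\|_\Phi^2=\langle u,q\rangle_\Phi=g_q''(1)\le C_1t^{-5/2}\|q\|_{L^2(\Omega)}+C_1t^{1/2}\|q\|_\Phi .$$

Take $t=\gamma\delta$, with $\gamma\in(0,1]$ fixed so that $C_1\gamma^{1/2}\le c_0/2$. By (10), the last term is at most $\frac12\|q\|_\Phi^2$. Therefore

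$$\|q\|_{L^2(\Omega)}\ge\frac{(\gamma\delta)^{5/2}}{2C_1}\,\|q\|_\Phi^2\ge\frac{\gamma^{5/2}c_0^2}{2C_1}\,\delta^{7/2}\asymp M^{-7/6}.\qquad∎$$

## 5 Discussion

The error analysis of the property-preserving kernel method rests on an orthogonal projection and two lemmas. In Lemma 1, the only fact needed about polynomials is that a nonzero one cannot vanish on a ball, and integer and fractional orders are handled together. In Lemma 2, the correction is a convolution, so its Sobolev bound is a one-line estimate on a Fourier multiplier.

The corrections have little effect on practice. Flows past no-slip obstacles satisfy the flux condition automatically. The spatial rate printed for $\nu=5/2$ is attained by building $\Phi$ from the $C^6$ Matérn kernel ($\mu=7/2$) instead of the $C^4$ one. The rates in $N$, which Sharma et al. compare with their experiments, are unchanged.

We close with the limitations. The compactness and open mapping arguments give no numerical values for the constants, which also depend on the fixed shape parameters. For the original choice $\mu=\nu$, we prove the spatial order $h_Y^{\nu+d/2-1}$. Proposition 2 shows that, for $d=3$ and $\nu=5/2$, additional smoothness of $v$ cannot in general improve this by more than half an order. We do not determine whether that half order is attained.
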